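\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ALCQ}{\mathcal{ALCQ}}
\newcommand{\ALCQM}{\mathcal{ALCQM}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ab}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ic}{\mathcal{I}_{\mathsf{c}}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\eqm}{=_{\mathsf{m}}}
\newcommand{\nn}{{\sim}}

\begin{document}

\title{Reasoning for $\ALCQ$ with meta-modelling:\\ a correctness proof by renaming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Description Logic $\ALCQM$ of Motz, Rohrer and Severi equates individuals with concepts and interprets both as well-founded sets. We give a short, self-contained proof that their tableau algorithm terminates and is sound and complete, for any order of rule application. Blocking is by older nodes, as in the $\ALCQ$ algorithm on which their proof relies; with the variant printed in their appendix, termination fails. The main step satisfies the meta-modelling axioms one at a time, each by renaming at most one element. This step also shows that consistency in $\ALCQM$ is ExpTime-complete.

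\keywords{Description Logic, Meta-modelling, Well-founded sets, Tableau, Consistency, Decidability}
\end{abstract}

\section{Introduction}

One geographic ontology may have individuals $river$ and $lake$, classified under $HydrographicObject$, while another has concepts $River$ and $Lake$ with instances of their own. To combine such ontologies, Motz, Rohrer and Severi \cite{MRS} add to $\ALCQ$ \emph{meta-modelling axioms} such as $river \eqm River$, which says that the individual denotes the extension of the concept. Two of their examples show what a reasoner for the resulting logic $\ALCQM$ must detect.

\begin{example}\label{ex:cycle}
The inclusion $HydrographicObject \sqsubseteq River$ makes the set of rivers a member of itself.
\end{example}

\begin{example}\label{ex:equal}
The assertion $river = lake$ cannot hold if $River$ and $Lake$ are disjoint and non-empty.
\end{example}

The main result of \cite{MRS} is that the tableau algorithm for $\ALCQ$, with three more rules and a test for cycles, decides consistency in $\ALCQM$. The difficulty is to turn an ordinary interpretation into one whose elements are the required sets. In \cite{MRS} a relation on tableau nodes is shown to be well-founded, and a map from nodes to sets is defined by recursion on it. The map is shown to be well defined and, by induction, injective. It is then used to build and verify a second canonical interpretation.

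We replace this construction by one observation. To satisfy $a \eqm A$, \emph{rename the element denoted by $a$ to be the set denoted by $A$}. Giving one element an unused name is always an isomorphism, so there is no recursive map to define and no injectivity to prove. If the axioms are taken in the right order, no renaming disturbs an earlier one. This is Lemma~\ref{lem:rename}, which does not mention tableaux.

We also treat a tableau as a set of assertions that only grows. One counting argument then gives termination for all the rules, and soundness needs no translation from graphs to Aboxes. The whole correctness proof uses two lemmas and no cited result. It includes the two facts about $\ALCQ$ that \cite{MRS} takes from Baader, Buchheit and Hollunder \cite{BBH}.

The statement needs one correction. The results of \cite{BBH} concern blocking by an order on the nodes, whereas the appendix of \cite{MRS} defines blocking by ancestors. With the latter the rules can run forever (Appendix~\ref{app}), so we use the former. The three meta-modelling rules and the test for cycles are unchanged, and we restrict neither the ontology nor the order of the rules.

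\paragraph{Related Work.}
The logic and the algorithm come from \cite{MRS} and were extended to $\mathcal{SHIQ}$ in \cite{MRS15}. The statement of Lemma~\ref{lem:rename}, like the recursive map of \cite{MRS}, is a form of Mostowski's collapse \cite{Mos}. Our contribution is to prove it by single renamings and to arrange the correctness proof around it. The ideas behind Theorem~\ref{thm:term} and Lemma~\ref{lem:can} are those of \cite{BBH}. As in \cite{MRS}, soundness is proved by letting a model guide the choices, and the three new rules are used to match equality of individuals with equality of concepts.

Mart\'{\i}nez, Rohrer and Severi \cite{MaRS} prove ExpTime-completeness for $\mathcal{ALCM}$, which has no number restrictions. They use a tableau calculus on and-or graphs, again with well-founded recursion and induction, and remark that translations appear not to work for this semantics. Reductions to ordinary Description Logics are known for semantics that allow circular membership: see Motik \cite{Mot}, Giordano and Policriti \cite{GP}, and Zalewski and Hitzler \cite{ZH}. Our Corollary~\ref{cor:exp} borrows from \cite{Mot} the idea of guessing which names are equal, and guesses an order as well.

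\paragraph{Organization of the paper.}
Section~\ref{sec:case} shows the renaming on an example and Section~\ref{sec:logic} proves it in general. Section~\ref{sec:alg} states the algorithm, Section~\ref{sec:correct} proves it correct, and Section~\ref{sec:concl} concludes.

\section{Case Study on Geography}\label{sec:case}

Take the axioms $river \eqm River$, $lake \eqm Lake$ and $hydro \eqm Hydro$, where $Hydro$ abbreviates $HydrographicObject$. Start from an ordinary interpretation on atomic objects $p,q,r,l,h$, and rename three of them in turn.
\[
\begin{array}{l|cc|cc|cc}
 & river & River & lake & Lake & hydro & Hydro\\ \hline
\text{start} & r & \{p\} & l & \{q\} & h & \{r,l\}\\
\text{rename } r & \{p\} & \{p\} & l & \{q\} & h & \{\{p\},l\}\\
\text{rename } l & \{p\} & \{p\} & \{q\} & \{q\} & h & \{\{p\},\{q\}\}\\
\text{rename } h & \{p\} & \{p\} & \{q\} & \{q\} & \{\{p\},\{q\}\} & \{\{p\},\{q\}\}
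\end{array}
\]
The four interpretations are isomorphic and the last satisfies all three axioms. Each new name was unused because the three concepts are different. A suitable order existed because no concept contains its own individual, directly or through the others. We now show that nothing more is ever needed.

\section{$\ALCQM$}\label{sec:logic}

Concepts are built from concept names $A,B$ and roles $R$ by
\[
C,D ::= A \mid \top \mid \bot \mid \neg C \mid C\sqcap D \mid C \sqcup D \mid \forall R.C \mid \exists R.C \mid {\geq}nR.C \mid {\leq}nR.C
\]
and have their usual semantics. An \emph{ontology} $\Ont=(\T,\Ab,\M)$ consists of three finite sets: a Tbox of inclusions $C\sqsubseteq D$, an Abox of assertions $C(a)$, $R(a,b)$, $a=b$, $a\neq b$, and an Mbox of axioms $a\eqm A$, with $a$ an individual and $A$ a concept name.

\emph{Atomic objects} are not sets and have no members. For a non-empty set $S_0$ of atomic objects, put $S_{n+1}=S_n\cup\mathcal{P}(S_n)$. The members of an element of $S_{n+1}$ lie in $S_n$, so membership has no cycles in any $S_n$.

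\begin{definition}[Model \cite{MRS}]
An interpretation $\I$ is a \emph{model of $\M$} if its domain is included in $S_N$ for some $S_0$ and $N$, and $a^{\I}=A^{\I}$ for every $a\eqm A$ in $\M$. It is a \emph{model of $\Ont$} if it also satisfies $(\T,\Ab)$. An ontology with a model is \emph{consistent}.
\end{definition}

As in \cite{MRS}, the set $S_0$ may vary with the model, and the elements of an ordinary interpretation may be taken to be atomic.

\begin{definition}[Admissible Interpretation]
An interpretation $\I$, on any domain, is \emph{admissible for $\M$} if:
\begin{description}
\item[(E)] for all $a\eqm A$ and $b\eqm B$ in $\M$, we have $a^{\I}=b^{\I}$ if and only if $A^{\I}=B^{\I}$;
\item[(W)] there are no $a_0\eqm A_0,\dots,a_n\eqm A_n$ in $\M$, with $n\geq 0$, such that
\[
a_0^{\I}\in A_1^{\I},\quad \dots,\quad a_{n-1}^{\I}\in A_n^{\I},\quad a_n^{\I}\in A_0^{\I}.
\]
\end{description}
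\end{definition}

An \emph{isomorphism} of interpretations is a bijection of their domains that respects individuals, concept names and roles. It preserves Tbox and Abox statements and admissibility, since these are first-order properties.

\begin{lemma}[Renaming]\label{lem:rename}
Every interpretation admissible for $\M$ is isomorphic to a model of $\M$ whose domain is included in $S_{|\M|}$.
\end{lemma}

\begin{proof}
Let $\I$ be admissible and take its domain as $S_0$. By induction on $m=|\M|$ we find such a model in which, moreover, every element not denoted by an individual of $\M$ is atomic. For $m=0$, take $\I$.

Let $m>0$. Choose $a\eqm A$ in $\M$ such that $a^{\I}$ belongs to no concept of $\M$, including $A$. This is possible, for otherwise we could pass from axiom to axiom until one repeats, against (W). Let $\M'$ consist of the other axioms, and let $\J$ be the copy of $\I$ that the induction hypothesis gives for $\M'$. Being a copy, $\J$ satisfies (E) for all of $\M$.

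If $a^{\J}=b^{\J}$ for some $b\eqm B$ in $\M'$, then $a^{\J}=b^{\J}=B^{\J}=A^{\J}$ by (E), and we are done.

Otherwise, (E) gives $A^{\J}\neq B^{\J}=b^{\J}$ for every $b\eqm B$ in $\M'$. All elements other than these $b^{\J}$ are atomic, so the set $A^{\J}$ is not an element of the domain. Rename the single element $a^{\J}$ to be $A^{\J}$, which lies in $\mathcal{P}(S_{m-1})\subseteq S_m$. The old element belonged to no concept of $\M$ and was denoted by no individual of $\M'$, so these concepts and individuals keep their values. Hence $\M'$ still holds, and $a\eqm A$ now holds too. \qed
\end{proof}

\section{Checking Consistency of an Ontology in $\ALCQM$}\label{sec:alg}

As usual, concepts are put in negation normal form, and the Tbox is written as a set of concepts that must hold everywhere. We write $\nn C$ for the negation normal form of $\neg C$. If $\Ont$ mentions no individual, we add an assertion $\top(a)$.

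\begin{definition}[Tableau Graph]
A \emph{tableau graph} is a set $\lab$ of assertions $C(x)$, $R(x,y)$, $x\approx y$, $x\not\approx y$ about a finite list of \emph{nodes}: the individuals of $\Ont$, followed by \emph{variables} in order of creation. Nodes earlier in the list are \emph{older}. We always close $\lab$ so that $\approx$ is an equivalence, $\not\approx$ is symmetric, and $\approx$-related nodes can replace each other in any assertion. The oldest node of a $\approx$-class is its \emph{representative}. The \emph{label} of $x$ is $\lab(x)=\{C\mid C(x)\in\lab\}$.
\end{definition}

In \cite{MRS} only representatives carry labels and edges. Keeping copies at the other nodes is a change of notation, under which nothing is ever deleted. Note that $x\not\approx y$ is a recorded assertion, and not merely the absence of $x\approx y$.

A variable $x$ is \emph{blocked} if $\lab(x)\subseteq\lab(y)$ for some older node $y$. A node $y$ is an \emph{$(R,C)$-successor} of $x$ if $R(x,y)$ and $C(y)$ are in $\lab$. Nodes $y_1,\dots,y_n$ are \emph{separated} if $y_i\not\approx y_j$ for all $i\neq j$.

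The algorithm starts from $\T$ and the assertions of $\Ab$, with $=$ and $\neq$ written as $\approx$ and $\not\approx$. A \emph{run} applies the following rules in any order. In the rules for $\ALCQ$, the node $x$ is a representative.

\begin{description}
\item[$\sqcap$-rule:] If $C\sqcap D\in\lab(x)$ and $\{C,D\}\not\subseteq\lab(x)$, add $C(x)$ and $D(x)$.
\item[$\sqcup$-rule:] If $C\sqcup D\in\lab(x)$ and $C,D\notin\lab(x)$, add $C(x)$ or $D(x)$.
\item[$\T$-rule:] If $C\in\T$ and $C\notin\lab(x)$, add $C(x)$.
\item[$\forall$-rule:] If $\forall R.C\in\lab(x)$, $R(x,y)\in\lab$ and $C\notin\lab(y)$, add $C(y)$.
\item[$\geq$-rule:] If ${\geq}nR.C\in\lab(x)$, and $x$ is not blocked and does not have $n$ separated $(R,C)$-successors, create $n$ variables and make them separated $(R,C)$-successors of $x$. The rule also applies to $\exists R.C$, with $n=1$.
\item[choose-rule:] If ${\leq}nR.C\in\lab(x)$, $R(x,y)\in\lab$ and $C,\nn C\notin\lab(y)$, add $C(y)$ or $(\nn C)(y)$.
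\item[$\leq$-rule:] If ${\leq}nR.C\in\lab(x)$, and distinct representatives $y_0,\dots,y_n$ are $(R,C)$-successors of $x$ and are not separated, add $y_i\approx y_j$ for some $i\neq j$ such that $y_i\not\approx y_j$ is not in $\lab$.
\end{description}

\noindent
The rules for meta-modelling apply to any axioms $a\eqm A$ and $b\eqm B$ in $\M$. We write $A\triangle B$ for $(A\sqcap\neg B)\sqcup(B\sqcap\neg A)$.

\begin{description}
\item[$\approx$-rule:] If $a\approx b$, add $A\sqcup\neg B$ and $B\sqcup\neg A$ to $\T$, unless both are there.
\item[$\not\approx$-rule:] If $a\not\approx b$ and no label contains $A\triangle B$, create a variable with label $\{A\triangle B\}$.
\item[close-rule:] If $\lab$ contains neither $a\approx b$ nor $a\not\approx b$, add one of them.
\end{description}

\begin{definition}[Contradictions and Cycles]
The graph $\lab$ has a \emph{contradiction} if some label contains $\bot$ or a pair $A,\neg A$; or both $x\approx y$ and $x\not\approx y$ for some $x,y$; or some $x$ with ${\leq}nR.C\in\lab(x)$ has $n+1$ separated $(R,C)$-successors.\footnote{We have added the case of $\bot$, which \cite{MRS} omits, and corrected a misprint in its $\forall$-rule.} It has a \emph{cycle} if there are $a_0\eqm A_0,\dots,a_n\eqm A_n$ in $\M$, with $n\geq0$, such that
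\[
A_1\in\lab(a_0),\quad\dots,\quad A_n\in\lab(a_{n-1}),\quad A_0\in\lab(a_n).
\]
\end{definition}

A pair $(\T',\lab)$ is \emph{complete} if no rule applies to it. The algorithm answers ``consistent'' if and only if some run reaches a complete pair with neither a contradiction nor a cycle. Contradictions and cycles persist, so a run may be stopped as soon as one appears.

\section{Correctness of the Tableau Algorithm for $\ALCQM$}\label{sec:correct}

Throughout, $\Ont=(\T,\Ab,\M)$ is an arbitrary ontology, and runs are those of Section~\ref{sec:alg}, with blocking by older nodes.

\begin{theorem}[Termination]\label{thm:term}
Every run on $\Ont$ is finite.
\end{theorem}

\begin{proof}
Each step enlarges the Tbox or the graph. Only finitely many concepts can appear: each is $C$ or $\nn C$ for a subconcept $C$ of a concept in $\Ont$ or in the $\approx$- and $\not\approx$-rules. So it suffices to show that finitely many nodes are created.

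The $\not\approx$-rule fires at most once for each pair of axioms, and the $\geq$-rule at most once for each node and concept, because the witnesses they create remain. We are left to show that the $\geq$-rule fires at finitely many nodes. For a set $X$ of concepts, let $x$ be the first node, if any, at which it fires with current label $X$. From then on $X\subseteq\lab(x)$, so every variable younger than $x$ is blocked whenever its label is $X$. Thus the rule fires with label $X$ at finitely many nodes, and there are finitely many $X$. \qed
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $\Ont$ is consistent then, in whatever order the rules are applied, their choices can be made so that the run ends in a complete pair with neither a contradiction nor a cycle.
\end{theorem}

\begin{proof}
Fix a model $\I$ of $\Ont$, and read $\approx$ and $\not\approx$ as $=$ and $\neq$. We give each new variable a value in $\I$ so that the current Tbox and graph stay true, as they are at the start.

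The $\sqcap$-, $\T$- and $\forall$-rules add true statements. In the $\sqcup$-, choose- and close-rules we take a true alternative. In the $\geq$-rule, $\I$ supplies the witnesses. In the $\leq$-rule, two of $y_0,\dots,y_n$ have the same value, so they are not related by $\not\approx$, and we equate them. Since $a^{\I}=A^{\I}$ and $b^{\I}=B^{\I}$, the $\approx$-rule adds true statements and the $\not\approx$-rule has a witness in $\I$.

By Theorem~\ref{thm:term} we reach a complete pair. Its graph is true in $\I$, so it has no contradiction. A cycle would give $a_0^{\I}\in a_1^{\I}\in\dots\in a_n^{\I}\in a_0^{\I}$, which is impossible in $S_N$. \qed
\end{proof}

For the converse, let $(\T',\lab)$ be a complete pair without contradictions, reached from $\Ont$. For a representative $x$, let $x^*$ be $x$ if $x$ is not blocked, and otherwise the oldest node whose label includes $\lab(x)$. In both cases $x^*$ is an unblocked representative and $\lab(x)\subseteq\lab(x^*)$.

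\begin{definition}[Canonical Interpretation]
The domain of $\Ic$ is the set $\Delta$ of representatives. Each node denotes its representative, and
\[
A^{\Ic}=\{x\in\Delta\mid A\in\lab(x)\},\qquad
R^{\Ic}=\{(x,y)\in\Delta^2\mid R(x^*,y)\in\lab\}.
\]
\end{definition}

\begin{lemma}\label{lem:can}
If $x\in\Delta$ and $C\in\lab(x)$, then $x\in C^{\Ic}$. Moreover, $\Ic$ satisfies $(\T',\Ab)$.
\end{lemma}

\begin{proof}
We use induction on the nesting depth of role restrictions in $C$, and then on its length. The cases $A$, $\neg A$, $\top$, $\bot$ follow from the definition and the absence of contradictions. The cases $\sqcap$ and $\sqcup$ follow from their rules.

A role restriction in $\lab(x)$ is also in $\lab(x^*)$, and the $R$-successors of $x$ in $\Ic$ are the representatives $y$ with $R(x^*,y)\in\lab$.
\begin{itemize}
\item For $\forall R.D$, the $\forall$-rule has put $D$ in the label of each such $y$, so $y\in D^{\Ic}$.
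\item For ${\geq}nR.D$, or $\exists R.D$ with $n=1$, the unblocked node $x^*$ has $n$ separated $(R,D)$-successors. Their representatives lie in $D^{\Ic}$, and are distinct as there is no contradiction.
\item For ${\leq}nR.D$, suppose that $n+1$ such $y$ lie in $D^{\Ic}$. By induction none has $\nn D$ in its label, so by the choose-rule all have $D$. If they are separated there is a contradiction, and if not the $\leq$-rule applies. Both are excluded.
\end{itemize}
By the $\T$-rule, $\Ic$ satisfies $\T'$. The concept assertions, equalities and inequalities of $\Ab$ hold because they are in $\lab$, which has no contradiction. Its role assertions hold because the representative of an individual is an individual, and so is not blocked. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $\Ont$ is not consistent, then every complete pair reached from $\Ont$ has a contradiction or a cycle.
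\end{theorem}

\begin{proof}
Suppose that such a pair $(\T',\lab)$ has neither. We check that $\Ic$ is admissible. Condition (W) says exactly that $\lab$ has no cycle. For (E), let $a\eqm A$ and $b\eqm B$ be in $\M$. By the close-rule, $a\approx b$ or $a\not\approx b$. In the first case $a^{\Ic}=b^{\Ic}$, and $A^{\Ic}=B^{\Ic}$ by the $\approx$-rule and Lemma~\ref{lem:can}. In the second case $a^{\Ic}\neq b^{\Ic}$, and $A^{\Ic}\neq B^{\Ic}$ by the $\not\approx$-rule and Lemma~\ref{lem:can}.

By Lemma~\ref{lem:rename}, some isomorphic copy of $\Ic$ is a model of $\M$. It satisfies $(\T,\Ab)$ by Lemma~\ref{lem:can}, since $\T\subseteq\T'$. So $\Ont$ is consistent. \qed
\end{proof}

This finishes the correctness proof. Each step offers finitely many choices, up to the names of new variables, so by Theorem~\ref{thm:term} and K\"onig's lemma all runs can be searched. Since $\Ic$ is finite, we obtain the following.

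\begin{corollary}
Consistency in $\ALCQM$ is decidable. Every consistent ontology has a finite model with domain included in $S_{|\M|}$.
\end{corollary}

Lemma~\ref{lem:rename} also gives decidability without a tableau, with the complexity conjectured in \cite{MRS}. For this we cite one result: consistency of an $\ALCQ$ Tbox and Abox is ExpTime-complete, even with numbers in binary \cite[Section~4.5]{Tob}. Equalities in the Abox can be removed by substitution, and $a\neq b$ can be replaced by $P(a),(\neg P)(b)$ for a new concept name $P$.

\begin{corollary}\label{cor:exp}
Consistency in $\ALCQM$ is ExpTime-complete.
\end{corollary}

\begin{proof}
Hardness is the case $\M=\emptyset$. For the upper bound, let $\M$ consist of $a_i\eqm A_i$ for $1\leq i\leq m$. For each map $r$ from $\{1,\dots,m\}$ to itself, form an $\ALCQ$-ontology $\Ont_r$ by adding to $(\T,\Ab)$, for all $i$ and $j$,
\[
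\begin{array}{ll}
a_i=a_j \text{ and } A_i\sqsubseteq A_j & \text{if } r(i)=r(j),\\
a_i\neq a_j \text{ and } (A_i\triangle A_j)(z_{ij}), \text{ with } z_{ij} \text{ new},\quad & \text{if } r(i)<r(j),\\
(\neg A_j)(a_i) & \text{if } r(i)\geq r(j).
\end{array}
\]
An interpretation satisfying $\Ont_r$ has property (E) by the first two lines. It has (W) because $a_i^{\I}\in A_j^{\I}$ forces $r(i)<r(j)$. By Lemma~\ref{lem:rename} it yields a model of $\Ont$.

Conversely, given a model $\I$ of $\Ont$, number the distinct sets $a_i^{\I}$ so that members precede the sets containing them, and let $r(i)$ be the number of $a_i^{\I}$. With suitable values for the $z_{ij}$, $\I$ satisfies $\Ont_r$.

It is therefore enough to test $m^m$ ontologies in $\ALCQ$, each of polynomial size. \qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Up to isomorphism, an Mbox demands only (E) and (W). The three rules of \cite{MRS} enforce the first condition, the test for cycles enforces the second, and at most $|\M|$ renamings produce the sets.

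Lemma~\ref{lem:rename} does not depend on the concept constructors, so it can be reused for richer Description Logics. We have not studied how the reduction of Corollary~\ref{cor:exp}, which calls an unmodified reasoner, compares with the tableau algorithm in practice.

\appendix

\section{Example of an Infinite Run with Blocking by Ancestors}\label{app}

This appendix explains our choice of blocking and is not used in the proofs. In \cite[Appendix~B]{MRS}, the descendants of a node are the variables reached from it along edges through variables only. A node is blocked if its label is included in that of an ancestor, or if an ancestor is blocked. A merged node hands its label and edges to its representative, and the rules may be applied in any order.

These conventions allow a loop of a known kind (see \cite{BS}). Take an empty Tbox and Mbox, and the Abox
\[
\begin{array}{llll}
R(a,b),\ & ({\leq}1R.B)(a),\ & (\forall R.\exists R.A)(a),\ & (\exists R.B)(a),\\
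R(b,a), & ({\leq}1R.A)(b), & (\forall R.\exists R.B)(b), & A(a).
\end{array}
\]
Expand $\exists R.B$ to give $a$ a successor $x$ with label $\{B\}$. Then use the choose-rule to add $B(b)$, and continue as follows.
\begin{enumerate}
\item The $\forall$-rule adds $\exists R.A$ to $\lab(x)$. The only ancestor of $x$ is $a$, and $B\notin\lab(a)$, so $x$ is not blocked. It gets a successor $y$ with label $\{A\}$. The $\leq$-rule at $a$ merges $x$ into $b$, and $y$ becomes a successor of $b$.
\item The $\forall$-rule adds $\exists R.B$ to $\lab(y)$. The only ancestor of $y$ is $b$, and $A\notin\lab(b)$, so $y$ is not blocked. It gets a successor $x'$ with label $\{B\}$. The $\leq$-rule at $b$ merges $y$ into $a$, and $x'$ becomes a successor of $a$.
\end{enumerate}
Now $x'$ stands where $x$ stood. These steps never add $B(a)$ or $A(b)$ and never produce a contradiction, so they can be repeated forever.

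\end{document}
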